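\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{\bf The Smoothness Needed for Root-$N$ Causal Inference from a Single Time-Series with Bounded Transition Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one individual is followed over time, each outcome can influence all later covariates. We determine what this feedback costs in the estimation of context-specific causal effects. The contexts lie in $[0,1]^d$ and may depend on the whole past in an unknown way, provided their conditional densities are bounded above and away from zero. Outcomes are bounded, strong positivity holds, and the unknown treatment mechanism and outcome regression have known H\"older orders $\alpha$ and $\beta$. Up to a logarithmic factor, the minimax rate for the time-averaged mean under treatment is
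\[
N^{-1/2}+N^{-\rho},\qquad
\rho=\frac{(\alpha+\beta)\{d+2\max(\alpha,\beta)\}}{d\,(d+2\alpha+2\beta)}.
\]
Root-$N$ estimation is possible if and only if $(\alpha+\beta)\max(\alpha,\beta)\ge d^2/4$. For equal smoothness the threshold is $d/\sqrt8$, strictly between the threshold $d/4$ for independent data and the Donsker threshold $d/2$. Above it, we construct an estimator that is asymptotically linear in the canonical gradient, and hence asymptotically normal when the conditional variances stabilize. The lower bound holds even if all transition densities are within an arbitrarily small fixed distance of the uniform density. The same threshold $d/\sqrt8$ governs the mean under the true, smoothed optimal treatment rule in an adaptive randomized trial.
\end{abstract}

\noindent{\it Keywords:} Time-Series, Feedback, Minimax Rate, Optimal Individualized Treatment, Causal Inference.

\section{Introduction}

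Mobile health studies record long series of contexts, treatments and outcomes on one person. These series contain feedback: how the person responds today affects the circumstances in which later decisions are made. The analyst rarely knows the form of this dependence or how far back it reaches.

Malenica, Bibaut and van der Laan \cite{mbl} proposed a causal parameter suited to such data. It averages the counterfactual mean outcome over the contexts that the individual actually experienced. Its canonical gradient is doubly robust and does not involve the context dynamics, and the context may summarize the entire past. They prove asymptotic normality for a known treatment mechanism under a sequential Donsker condition. For a H\"older outcome regression of order $\beta$ in $d$ dimensions this asks for $\beta>d/2$, which they warn may be too demanding. Two questions remain. How much smoothness is really needed when the treatment mechanism is unknown? And in a randomized trial, how much is needed for inference on the rule that the design is trying to learn?

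For independent data the first question has a complete answer. If the treatment mechanism has order $\alpha$, the root-$N$ threshold is $\alpha+\beta=d/2$ \cite{robins08,robins09}. Above it, higher order influence functions are efficient for any covariate density bounded above and away from zero \cite{liu}. This extends the threshold for quadratic functionals discovered by Bickel and Ritov \cite{bickel}. Recent work shows that a rough covariate density slows other nonparametric rates, still with independent data \cite{aronow,hou}. For dependent data, methods with flexible nuisance fits rely on Donsker conditions or on the product-rate condition of \cite{dml}; see \cite{yu} for a recent treatment of observational time-series. Adaptive covariates are known to harm regression \cite{lattimore}, and bounds on their conditional densities, in the spirit of \cite{sv}, restore much of the independent-data theory for prediction and concentration \cite{hrs,chen}.

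Our results show that, for causal functionals, such bounds restore only part of it. The boundaries compare as follows.
\begin{center}
\begin{tabular}{lll}\toprule
 & Boundary & If $\alpha=\beta$\\ \midrule
Independent data (sharp) & $(\alpha+\beta)^2=d^2/4$ & $\beta=d/4$\\
Bounded transition densities (sharp, this article) & $(\alpha+\beta)\max(\alpha,\beta)=d^2/4$ & $\beta=d/\sqrt8$\\
Product-rate condition at minimax rates & $\alpha\beta=d^2/4$ & $\beta=d/2$\\ \bottomrule
\end{tabular}
\end{center}
For example, let $d=10$. With $\alpha=\beta=3$, efficient inference is possible from independent data, but no estimator is uniformly root-$N$ consistent under feedback. With $\alpha=\beta=4$, the Donsker and product-rate conditions both fail, yet our estimator is asymptotically linear.

The article makes three contributions. The first is an estimator that fits the nuisance functions partly from the \emph{future} of each block of observations. It builds on the decorrelating weights of Deshpande et al.\ \cite{deshpande} and on the use of separate undersmoothed fits by Newey and Robins \cite{newey}. The second is a lower bound with the same exponent. It starts from the random perturbations of \cite{robins09} and uses weak feedback to erase their trace in the data. Choosing inputs from a posterior so that outputs look like noise recalls posterior matching in communication \cite{shayevitz}; here it must be done with nearly uniform transition densities. The third is the corresponding pair of results for the mean under the smoothed optimal rule in an adaptive trial. That target is studied under margin or related conditions, with independent contexts, in \cite{luedtke,chambaz}.

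Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:trial} describes the trial setting. Section~\ref{sec:est} constructs the estimator. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Statistical Formulation of the Problem}\label{sec:form}

\subsection{Data and Statistical Model}

At times $t=1,\dots,N$ we observe, in this order, a context $C_t\in[0,1]^d$, a treatment $A_t\in\{0,1\}$ and an outcome $Y_t\in[0,1]$. Let $\cF_t$ be the $\sigma$-field generated by the first $t$ records, and let $\cG_t=\cF_{t-1}\vee\sigma(C_t)$. We write $\|\cdot\|_{H^\beta}$ for the usual H\"older norm, which controls the derivatives up to order $\lceil\beta\rceil-1$ and the H\"older modulus of the highest ones. Fix $\alpha,\beta>0$, $L\ge1$, $\underline g\in(0,1/2)$ and $\Gamma>1$.

\begin{assumption}[Outcome regression]\label{a:Q}
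$\E[Y_t\mid\cG_t,A_t]=\bar Q(A_t,C_t)$ for all $t$, where $\|\bar Q(a,\cdot)\|_{H^\beta}\le L$ for $a=0,1$.
\end{assumption}

\begin{assumption}[Treatment mechanism]\label{a:g}
$P(A_t=a\mid\cG_t)=g(a\mid C_t)$ for all $t$, where $g\ge\underline g$ and $\|g(a\mid\cdot)\|_{H^\alpha}\le L$ for $a=0,1$.
\end{assumption}

\begin{assumption}[Bounded transition densities]\label{a:p}
Given $\cF_{t-1}$, the context $C_t$ has a Lebesgue density on $[0,1]^d$ with values in $[1/\Gamma,\Gamma]$.
\end{assumption}

Let $\mathcal M^N$ be the set of laws satisfying these three assumptions. The transition densities are unknown, need not be smooth, and may depend on $t$ and on the whole past. In the notation of \cite{mbl}, $C_t$ is the part of the summary $C_o(t)$ on which $g$ and $\bar Q$ depend. The rest of that summary may encode the history.

\subsection{Causal Target Parameter}

A treatment rule is a known $\cG_t$-measurable probability vector $(g_t^*(0),g_t^*(1))$. It may, for instance, be the current estimate of the optimal rule. The target parameter and canonical gradient of \cite{mbl} are
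\[
\bar\Psi=\frac1N\sum_{t=1}^N\sum_{a=0}^1 g_t^*(a)\bar Q(a,C_t),\qquad
D_t^*=\frac{g_t^*(A_t)}{g(A_t\mid C_t)}\{Y_t-\bar Q(A_t,C_t)\}.
\]
Under sequential randomization, $\bar\Psi$ is the average over time of the one-step counterfactual means under the rule. The \emph{mean under treatment} is the case $g_t^*(1)=1$.

Throughout we use the exponents
\begin{equation}\label{eq:exponents}
s=\frac{\alpha+\beta}{d},\qquad m=\frac{\max(\alpha,\beta)}{d},\qquad
\kappa=\frac{s-m}{2s+1},\qquad \rho=m+\kappa=\frac{s(2m+1)}{2s+1}.
\end{equation}
Note that $0<\kappa<1/2$, and that $\rho-1/2$ has the sign of $4sm-1$. We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed model constants and, where it appears, on the function $G$ below.

\section{Optimal Treatment Rule and the Sampling Scheme}\label{sec:trial}

In an adaptive trial the experimenter assigns treatment with known $\cG_t$-measurable probabilities $g_t(a)\ge\underline g$. For a given design, let $\mathcal M^N_{\rm tr}$ be the set of laws satisfying Assumptions~\ref{a:Q} and~\ref{a:p}. Inverse probability weighting then estimates $\bar\Psi$ at the root-$N$ rate without any smoothness. Smoothness matters once the rule itself depends on the unknown regression.

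Let $B=\bar Q(1,\cdot)-\bar Q(0,\cdot)$ be the blip function. The designs of \cite{chambaz,mbl} treat with probability $G(\widehat B_{t-1}(C_t))$, where $G:[-1,1]\to[0,1]$ is a smoothed indicator of the positive half-line. They therefore aim at the rule $G(B)$. With $\varphi(b)=bG(b)$, the mean under that rule is
\[
\bar\Psi_G=\frac1N\sum_{t=1}^N\{\bar Q(0,C_t)+\varphi(B(C_t))\}.
\]
If $G=0$ on $[-1,-e]$ and $G=1$ on $[e,1]$, then $\bar\Psi_G$ equals the optimal value $N^{-1}\sum_t\max_a\bar Q(a,C_t)$ whenever no $|B(C_t)|$ lies in $(0,e)$. The gradient associated with $\bar\Psi_G$ is
\[
D_t^G=\frac{A_t\varphi'(B(C_t))+(1-A_t)\{1-\varphi'(B(C_t))\}}{g_t(A_t)}\{Y_t-\bar Q(A_t,C_t)\}.
\]
In the trial setting, \eqref{eq:exponents} is always read with $\alpha=\beta$.

\section{The Estimator}\label{sec:est}

\subsection{A bilinear target}

Both problems reduce to the following one. We observe bounded adapted variables $U_t,V_t$ and $H_t\in\{0,1\}$ such that
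\begin{equation}\label{eq:moment}
\bar H_t:=\E[H_t\mid\cG_t]\ge\underline g,\qquad
\E[U_t-H_tu(C_t)\mid\cG_t]=\E[V_t-H_tv(C_t)\mid\cG_t]=0.
\end{equation}
The unknown functions $u$ and $v$ have bounded H\"older norms of orders $\beta_u=(s-m)d$ and $\beta_v=md$. Thus $v$ is the smoother one. For known bounded $\cG_t$-measurable weights $\omega_t$, set
\begin{align*}
S&=\sum_{t=1}^N\omega_t\bar H_tu(C_t)v(C_t),\\
D_t&=\omega_t\{U_tv(C_t)+V_tu(C_t)-(H_t+\bar H_t)u(C_t)v(C_t)\}.
\end{align*}
The $D_t$ are bounded and satisfy $\E[D_t\mid\cG_t]=0$.

The contribution of arm $a$ to $N\bar\Psi$ has this form. Take $H_t=\ind(A_t=a)$ and $\omega_t=g_t^*(a)$. The two pairs are $(1,\,1/g(a\mid\cdot))$ and $(H_tY_t,\,\bar Q(a,\cdot))$, and the smoother pair is named $(V_t,v)$. The sum of $D_t$ over the two arms is then $D_t^*$.

\subsection{Local fits with predictable weights}

The weight that an ordinary local polynomial fit gives to an outcome depends on later contexts, which may in turn depend on that outcome. We need weights that avoid this.

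Let $(Z_t,f)$ be either pair in \eqref{eq:moment}, and let $\beta_f$ be the order of $f$. Consider a window $t_0+1,\dots,t_0+T$ with $T\ge T_0$, where $T_0$ is a large absolute constant. Put $\ell=\lfloor d^{-1}\log_2T\rfloor$ and $M=2^{\ell d}\asymp T$. We call the $M$ dyadic cubes of side $2^{-\ell}$ \emph{fine}. For a signed measure $\nu$, define
\[
[\nu]^2=\sum_{E\text{ fine}}|\nu|(E)^2.
\]
Let $\mathcal P$ be the space of polynomials of degree at most $\lceil md\rceil$. For a cube $E$, let $\phi_E$ be a vector of orthonormal basis functions of $\mathcal P$ under the uniform law on $E$. The number $\Lambda=\sup_E|\phi_E|^2\ge1$ does not depend on $E$.

Split the window into consecutive stages $k=0,\dots,\ell$ of lengths $\lfloor T/\{2(k+1)^2\}\rfloor$. Leftover times get weight zero. Fix $x\in[0,1]^d$. Given the weights up to time $t$, define the linear functional
\[
\Delta_t(p)=p(x)-\sum_{i=t_0+1}^t w_i(x)H_i\,p(C_i),\qquad p\in\mathcal P,
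\]
which measures their failure to reproduce polynomials at $x$. For $t$ in stage $k$, let $E=E_k(x)$ be the dyadic cube of side $2^{k-\ell}$ containing $x$, and set
\[
w_t(x)=\Lambda^{-1}\ind(C_t\in E)\,\Delta_{t-1}(\phi_E)^\top\phi_E(C_t).
\]
This weight is $\cG_t$-measurable. The \emph{fine fit} is $\tilde f(x)=\sum_tw_t(x)Z_t$.

For a partition into $K\le M$ equal dyadic cubes, which we call \emph{coarse}, let $\Pi$ be the Lebesgue orthogonal projection onto the functions that are piecewise in $\mathcal P$. The \emph{coarse fit} is $\Pi\tilde f$.

\begin{lemma}[Accuracy of the fits]\label{lem:fit}
Suppose that Assumption~\ref{a:p} and \eqref{eq:moment} hold. Conditionally on $\cF_{t_0}$, for every $\cF_{t_0}$-measurable finite signed measure $\nu$ and every $x$,
\begin{align}
\Big\|\int(\tilde f-f)\,d\nu\Big\|_4&\lesssim T^{-\beta_f/d}\|\nu\|_{\rm TV}+[\nu]\lesssim(1+T^{1/2-\beta_f/d})[\nu],\label{eq:fine}\\
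\|\Pi\tilde f(x)-f(x)\|_4&\lesssim K^{-\beta_f/d}+\sqrt{K/T}.\label{eq:coarse}
\end{align}
\end{lemma}

\subsection{One past window and two future windows}

We divide time into blocks. Start at $t=T_0$. Having reached $t$, take the next $T=\lfloor\min\{t,(N-t)/3\}\rfloor$ times as a block, and stop if $T<T_0$. At most $4T_0$ times are left out. The block lengths first double and then decrease geometrically, so
\begin{equation}\label{eq:blocks}
\sum_{I}|I|^{r}\lesssim N^{r}\qquad\text{for each fixed }r>0.
\end{equation}

For a block $I$ of length $T$, the windows $I-T$, $I+T$ and $I+2T$ all lie in $\{1,\dots,N\}$. Let $K$ be the largest power of $2^d$ not exceeding $T^{(2m+1)/(2s+1)}$. Compute the coarse fit $u^-$ of $u$ on $I-T$, the coarse fit $u^+=\Pi\tilde u$ on $I+T$, and the fine fit $\tilde v$ on $I+2T$. Define $\widehat S=\sum_I\widehat S_I$, where
\begin{equation}\label{eq:estimator}
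\widehat S_I=\sum_{t\in I}\omega_t\Big\{U_t\,\Pi\tilde v+u^-\,(V_t-H_t\,\Pi\tilde v)+H_t\,(u^+-u^-)(\tilde v-\Pi\tilde v)\Big\}
\end{equation}
and every function is evaluated at $C_t$. The first two terms form a one-step estimator. The third is needed because the contexts in $I$ can react to the noise in $u^-$. They cannot react to the noise in $u^+$.

\begin{proposition}\label{prop:upper}
Under Assumption~\ref{a:p} and \eqref{eq:moment},
\[
\Big\|\widehat S-S-\sum_{t=1}^ND_t\Big\|_2\lesssim N^{1-\rho}+N^{1/2-\kappa}.
\]
\end{proposition}

We define $N\widehat\Psi$ as the sum of $\widehat S$ over the two arms.

\subsection{Pilot fits and the optimal rule}

For $t$ in a block $I$ of length $T$, the \emph{pilot} $\check f_t$ is the coarse fit on $I-T$ with $K\asymp T^{d/(2\beta_f+d)}$, clipped to the known range of $f$. Outside the blocks it is any constant in that range. The pilot is $\cF_{t-1}$-measurable, so \eqref{eq:coarse} and Assumption~\ref{a:p} give
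\begin{equation}\label{eq:pilot}
\|\check f_t(C_t)-f(C_t)\|_4\lesssim T^{-\beta_f/(2\beta_f+d)},\qquad t\in I.
\end{equation}

In a trial, compute pilots $\check Q_t(a,\cdot)$ from the responses $\ind(A_t=a)Y_t/g_t(a)$, with $H_t=1$. Put
\[
Z_t^a=\check Q_t(a,C_t)+\frac{\ind(A_t=a)}{g_t(a)}\{Y_t-\check Q_t(a,C_t)\},\qquad Z_t=Z_t^1-Z_t^0.
\]
Let $b\mapsto c_{0t}+c_{1t}b+c_{2t}b^2$ be the second order Taylor polynomial of $\varphi$ at $\check Q_t(1,C_t)-\check Q_t(0,C_t)$. Compute $\widehat S$ with $H_t=1$, $U_t=V_t=Z_t$ and $\omega_t=c_{2t}$, so that $u=v=B$. Finally, set
\[
\widehat\Psi_G=\frac1N\Big\{\sum_{t=1}^N(Z_t^0+c_{0t}+c_{1t}Z_t)+\widehat S\Big\}.
\]

\section{Asymptotic Normality and Minimax Optimality}\label{sec:theory}

\subsection{Unknown treatment mechanism}

\begin{theorem}[Expansion of the estimator]\label{thm:upper}
Uniformly over $\mathcal M^N$ and over treatment rules,
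\[
\Big\|\widehat\Psi-\bar\Psi-\frac1N\sum_{t=1}^ND_t^*\Big\|_2\lesssim N^{-\rho}+N^{-1/2-\kappa}.
\]
In particular, $\|\widehat\Psi-\bar\Psi\|_2\lesssim N^{-1/2}+N^{-\rho}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:upper} to each arm. The $D_t^*$ are bounded martingale differences.
\end{proof}

Let $r_N=N^{-1/2}+N^{-\rho}(\log N)^{-s/(2s+1)}$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\bar\Psi$ be the mean under treatment. For every $\Gamma>1$ there is $c>0$ such that, for all large $N$,
\[
\inf_{\widehat\psi}\ \sup_{P\in\mathcal M^N}P\big(|\widehat\psi-\bar\Psi|\ge c\,r_N\big)\ge\frac15,
\]
where the infimum is over all estimators. Together with Theorem~\ref{thm:upper}, this shows that a uniformly root-$N$ consistent estimator exists if and only if $(\alpha+\beta)\max(\alpha,\beta)\ge d^2/4$.
\end{theorem}

The exponent has an informal explanation. At resolution $K$, approximating both nuisance functions leaves a bias $K^{-s}$, as for independent data. At resolution $N$, the smoother function still has oscillations of size $N^{-m}$, which the data cannot resolve. Feedback can steer contexts toward the peaks or troughs of these oscillations in response to the estimation noise, which has size $\sqrt{K/N}$. This creates a second bias $N^{-m}\sqrt{K/N}$. Balancing the two gives $N^{-\rho}$.

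The proof of Theorem~\ref{thm:lower} produces a mixture of laws whose total variation distance from an i.i.d.\ law tends to zero. No preliminary test of independence can therefore detect the harmful feedback uniformly.

\subsection{Adaptive randomized trials}

\begin{theorem}[Mean under the smoothed optimal rule]\label{thm:trial}
Fix any design with $g_t\ge\underline g$, and put $\alpha=\beta$ in \eqref{eq:exponents}, so that $\rho=2\beta(2\beta+d)/\{d(4\beta+d)\}$.
\begin{enumerate}
\item[(a)] If $G$ is three times continuously differentiable, then uniformly over $\mathcal M^N_{\rm tr}$,
\[
\Big\|\widehat\Psi_G-\bar\Psi_G-\frac1N\sum_{t=1}^ND_t^G\Big\|_1\lesssim N^{-\rho}+N^{-1/2-\kappa}.
\]
\item[(b)] If $G(0)=1/2$ and $G'(0)>0$, then the lower bound of Theorem~\ref{thm:lower} holds for $\bar\Psi_G$ over $\mathcal M^N_{\rm tr}$, with $c$ independent of the design.
\end{enumerate}
For $G$ satisfying both conditions, $\bar\Psi_G$ can be estimated uniformly at the root-$N$ rate if and only if $\beta\ge d/\sqrt8$.
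\end{theorem}

Part (b) covers the piecewise cubic $G$ displayed in \cite{mbl}. Part (a) needs a smoother member of the family of functions allowed there.

\subsection{Confidence intervals}

Let $\widehat\Sigma_N$ be the average of the squared gradients $(D_t^*)^2$, with $\bar Q$ and $1/g$ replaced by their pilots.

\begin{corollary}\label{cor:clt}
Suppose that Assumptions~\ref{a:Q}--\ref{a:p} hold and that $(\alpha+\beta)\max(\alpha,\beta)>d^2/4$. Suppose also, as in \cite{mbl}, that $N^{-1}\sum_t\E[(D_t^*)^2\mid\cG_t]$ converges in probability to a constant $\Sigma>0$. Then
\[
(N/\widehat\Sigma_N)^{1/2}(\widehat\Psi-\bar\Psi)\xrightarrow{d}\mathcal N(0,1).
\]
The same statement holds for $\widehat\Psi_G$, $\bar\Psi_G$ and $D_t^G$ in the setting of Theorem~\ref{thm:trial}(a) when $\beta>d/\sqrt8$.
\end{corollary}

\section{Conclusions}\label{sec:conc}

With bounded transition densities, a single time-series has its own smoothness threshold for root-$N$ causal inference. The Donsker condition asks for more than is needed, and the independent-data condition asks for less. The threshold is the same for every $\Gamma>1$. For the mean under the smoothed optimal rule, no choice of adaptive design lowers it.

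The results have several limits. Below the threshold, the upper and lower bounds differ by the factor $(\log N)^{s/(2s+1)}$. At the threshold we prove root-$N$ consistency but not asymptotic normality. The estimator uses the smoothness orders, and its analysis uses both bounds in Assumption~\ref{a:p}. Finally, the least favorable dynamics use the whole past, so the lower bound does not cover models restricted to Markov chains of a fixed order in the observed records.

\section{Appendix}

We use three standard facts about martingale differences $X_t$.
\begin{itemize}
\item Burkholder's inequality \cite{hall}: $\|\sum_tX_t\|_4^2\lesssim\|\sum_tX_t^2\|_2$.
\item Freedman's inequality \cite{freedman}: if $|X_t|\le b$ and the conditional variances sum to at most $V$, then $P(\max_n|\sum_{t\le n}X_t|\ge y)\le2\exp\{-y^2/(2V+2by)\}$.
\item The central limit theorem \cite{hall}: if the $X_t$ are uniformly bounded and their average conditional variance converges in probability to a constant $\Sigma$, then $N^{-1/2}\sum_{t\le N}X_t\xrightarrow{d}\mathcal N(0,\Sigma)$.
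\end{itemize}

\subsection{Proof of Lemma~\ref{lem:fit}}

All expectations in this proof are conditional on $\cF_{t_0}$.

\paragraph{Decay of the reproduction error.}
Fix $x$, a time $t$ in stage $k$, and $E=E_k(x)$. Write $z_t=\Delta_t(\phi_E)$. Then $z_t=z_{t-1}-H_tw_t(x)\phi_E(C_t)$. Since $|\phi_E|^2\le\Lambda$ on $E$,
\[
|z_t|^2\le|z_{t-1}|^2-\Lambda^{-1}H_t\,\ind(C_t\in E)\{z_{t-1}^\top\phi_E(C_t)\}^2.
\]
So $|z_t|$ does not increase within a stage. The cube $E$ has volume $2^{kd}/M$. Orthonormality, $\bar H_t\ge\underline g$ and the lower density bound give
\[
\E[|z_t|^2\mid\cF_{t-1}]\le\Big(1-\frac{\underline g\,2^{kd}}{\Gamma\Lambda M}\Big)|z_{t-1}|^2.
\]
The number $|\Delta_t(\phi_E)|$ is the norm of $\Delta_t$ dual to the normalized $L_2(E)$ norm on $\mathcal P$. Passing from $E$ to its parent cube therefore multiplies it by at most $2^{d/2}$.

Let $q_k(x)$ be this norm, relative to $E_k(x)$, at the start of stage $k$. Let $q_{\ell+1}(x)$ be its value at the end of stage $\ell$. Stage $k$ has at least $M/\{4(k+1)^2\}$ times. Hence, for some $c>0$,
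\[
q_k(x)^2\le\Lambda2^{kd},\qquad
\E\,q_{k+1}(x)^2\lesssim2^{kd}\exp\{-c\,2^{kd}/(k+1)^2\}.
\]
Combining the two bounds, for every fixed $j$,
\begin{equation}\label{eq:decay}
\sup_x\|q_k(x)\|_4\lesssim2^{-jk},\qquad0\le k\le\ell+1.
\end{equation}

In stage $k$ we have $|w_t(x)|\le q_k(x)\ind(C_t\in E_k(x))$. For a dyadic cube $E$ of side $2^{k-\ell}$, let $n_E$ be the number of stage-$k$ contexts in $E$. Given the past at the start of the stage, $n_E$ is stochastically dominated by a binomial variable with mean $O(2^{kd})$, by the upper density bound. Its conditional $L_4$ norm is thus $O(2^{kd})$.

\paragraph{Bias.}
Write $\tilde f(x)-f(x)=b(x)+\sum_tw_t(x)\xi_t$, where $\xi_t=Z_t-H_tf(C_t)$. Let $p_x$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil\beta_f\rceil-1$. Then
\[
b(x)=\sum_tw_t(x)H_t(f-p_x)(C_t)-\Delta_{t_0+T}(p_x).
\]
On $E_k(x)$ we have $|f-p_x|\lesssim2^{(k-\ell)\beta_f}$. By \eqref{eq:decay},
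\[
\|b(x)\|_4\lesssim\sum_{k=0}^\ell2^{kd}\,2^{(k-\ell)\beta_f}\|q_k(x)\|_4+\|q_{\ell+1}(x)\|_4\lesssim T^{-\beta_f/d}.
\]
Minkowski's inequality gives $\|\int b\,d\nu\|_4\lesssim T^{-\beta_f/d}\|\nu\|_{\rm TV}$.

\paragraph{Noise.}
The weight $w_t(\nu)=\int w_t\,d\nu$ is $\cG_t$-measurable, and $\xi_t$ is bounded with $\E[\xi_t\mid\cG_t]=0$. Below, the inner sums run over the dyadic cubes of side $2^{k-\ell}$. By the inequalities of Burkholder and Minkowski,
\begin{align*}
\Big\|\sum_tw_t(\nu)\xi_t\Big\|_4^2
&\lesssim\sum_k\sum_E\Big\|n_E\Big(\int_Eq_k\,d|\nu|\Big)^2\Big\|_2\\
&\lesssim\sum_k2^{kd}\sup_x\|q_k(x)\|_4^2\sum_E|\nu|(E)^2\ \lesssim\ [\nu]^2.
\end{align*}
The last step uses $\sum_E|\nu|(E)^2\le2^{kd}[\nu]^2$ and \eqref{eq:decay}. Since $\|\nu\|_{\rm TV}\le\sqrt M[\nu]$, this proves \eqref{eq:fine}.

\paragraph{Coarse fit.}
The kernel $\Pi(x,y)$ is symmetric, is bounded by $\Lambda K$, and vanishes unless $x$ and $y$ share a coarse cube. So $\nu(dy)=\Pi(x,y)\,dy$ has $\|\nu\|_{\rm TV}\lesssim1$ and $[\nu]^2\lesssim K/M$. Taylor's theorem also gives $\sup|\Pi f-f|\lesssim K^{-\beta_f/d}$. As $K\le T$, \eqref{eq:coarse} follows from \eqref{eq:fine}.\qed

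\subsection{Proof of Proposition~\ref{prop:upper}}

Fix a block $I$ of length $T$, and put $\epsilon=T^{-\kappa}$. The choice of $K$ gives
\begin{equation}\label{eq:K}
\sqrt{K/T}\asymp\epsilon,\qquad K^{-m}\le K^{-(s-m)}\lesssim\epsilon,\qquad K^{-s}\asymp T^{-m}\epsilon=T^{-\rho}.
\end{equation}
For a measure $\nu$, let $\Pi\nu$ be the measure with density $\int\Pi(x,\cdot)\,\nu(dx)$, so that $\int\Pi f\,d\nu=\int f\,d\Pi\nu$. On a coarse cube $J$ this density is bounded by $\Lambda K|\nu|(J)$. Each $J$ contains $M/K$ fine cubes, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contract}
[\Pi\nu]^2\lesssim\frac KM\sum_J|\nu|(J)^2\le[\nu]^2.
\end{equation}

\paragraph{Decomposition.}
Sums run over $t\in I$, and functions inside sums are evaluated at $C_t$. The expression in braces in \eqref{eq:estimator} equals
\[
U_tv+u^-(V_t-H_tv)+(U_t-H_tu^+)(\Pi\tilde v-v)+H_t(u^+-u^-)(\tilde v-v).
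\]
Put $e=\Pi v-v$, and define the measures
\[
\nu_f=\sum_t\omega_tH_tf(C_t)\,\delta_{C_t},\qquad \mu=\sum_t\omega_t(U_t-H_tu)\,\delta_{C_t}.
\]
Then $\widehat S_I-\sum_t(\omega_t\bar H_tuv+D_t)=R_1+R_2+R_3+R_4$, where
\begin{align*}
R_1&=\sum_t\omega_t\{(u^--u)(V_t-H_tv)+(U_t-H_tu)e\},&
R_2&=\sum_t\omega_tH_t(u-\Pi u)e,\\
R_3&=-\int(\tilde u-u)\,d\Pi\nu_e,&
R_4&=\int(\tilde v-v)\,d(\Pi\mu+\Pi\nu_{u-u^+}+\nu_{u^+-u^-}).
\end{align*}

\paragraph{Size of the measures.}
Let $n_t$ be the number of contexts of $I$ in the fine cube containing $C_t$. By the Cauchy--Schwarz inequality, $[\nu_f]^2\lesssim\sum_tn_tf(C_t)^2$. Given the past at the start of $I$, one context has density at most $\Gamma$, and two contexts have joint density at most $\Gamma^2$. Hence, if $f$ is determined before $I$,
\begin{equation}\label{eq:pairs}
\E\sum_tn_tf(C_t)^2\le(\Gamma T+\Gamma^2T^2/M)\,\E\!\int f^2\lesssim T\,\E\!\int f^2.
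\end{equation}
This gives $\E[\nu_e]^2\lesssim TK^{-2m}$. With \eqref{eq:coarse} and \eqref{eq:K}, it gives $\E[\nu_{u^--u}]^2\lesssim T\epsilon^2$.

For $u^+$, condition on the past at the end of $I$, which fixes every $C_t$ and $n_t$. Apply \eqref{eq:coarse} at each $C_t$, and then \eqref{eq:pairs} with $f=1$. This gives $\E[\nu_{u^+-u}]^2\lesssim T\epsilon^2$.

Finally, the density of $\Pi\mu$ at each point is a sum of martingale differences. Therefore
\[
\E[\Pi\mu]^2\le\frac1M\,\E\!\int\Big(\frac{d\Pi\mu}{dx}\Big)^2dx\lesssim\frac1M\sum_t\E\,\Pi(C_t,C_t)\lesssim K\lesssim T\epsilon^2.
\]

\paragraph{The four terms.}
The term $R_1$ is a sum of martingale differences, because $u^-$ is determined before $I$. By \eqref{eq:coarse}, \eqref{eq:K} and \eqref{eq:pairs}, $\|R_1\|_2\lesssim\sqrt T\epsilon$. The uniform approximation bounds give $|R_2|\lesssim TK^{-s}$.

The measure in $R_3$ is determined before $I+T$, and the measure in $R_4$ is determined before $I+2T$. So \eqref{eq:fine} applies to both. With \eqref{eq:contract} and $K\le T$ we obtain
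\begin{align*}
\|R_3\|_2&\lesssim(1+T^{1/2-(s-m)})\sqrt T\,K^{-m}\lesssim\sqrt T\epsilon+TK^{-s},\\
\|R_4\|_2&\lesssim(1+T^{1/2-m})\sqrt T\epsilon.
\end{align*}
By \eqref{eq:K}, the remainder of the block has $L_2$ norm $O(T^r)$, where $r=\max(1-\rho,\,1/2-\kappa)>0$. Sum over blocks using the triangle inequality and \eqref{eq:blocks}. The omitted times contribute $O(1)$.\qed

\subsection{Hiding a perturbation by weak feedback}\label{app:hide}

\paragraph{The perturbation.}
In this subsection and the next, $K=k_1^d$ and $M=k_2^d$. Here $k_1$ is the smallest even integer, and $k_2$ the smallest integer, such that
\[
K\ge C_K(N^{2m+1}\log N)^{1/(2s+1)},\qquad M\ge C_MN.
\]
The constants $C_K,C_M\ge1$ are chosen below. Put $\gamma=(K/M)^m$ and $\lambda=2K^{-(s-m)}$. Since $s>m$, each of $K/N$, $\gamma$ and $\lambda$ tends to zero at a polynomial rate.

Let $\psi$ be a smooth function with values in $[0,1]$, supported inside the open unit cube and equal to one on $[1/4,3/4]^d$. Let $\psi_J$ be its rescaling to $J$, where $J$ ranges over the grid cubes of side $1/k_1$ contained in $\{x_1\le1/2\}$. Let $\chi\ge0$ be smooth and supported in $[-1,1]^d$, with integer translates that sum to one. Put $\chi_j(x)=\chi(k_2x-j)$ for $j\in\{0,\dots,k_2\}^d$ with $j_1\le2k_2/3$. At most $2^d$ of the $\chi_j$ are nonzero at any point. For large $N$, their sum is one on $\{x_1\le1/2\}$ and zero on $\{x_1\ge3/4\}$. For a vector of signs $\theta=(\sigma,\tau)$, define
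\[
F_\theta=F^1+F^2,\qquad F^1=\sum_J\sigma_J\psi_J,\qquad F^2=\gamma\sum_j\tau_j\chi_j.
\]

Let $\Phi$ be smooth on $[-2,2]$. We claim that
\begin{equation}\label{eq:holder}
\|\Phi(F_\theta)\|_{H^r}\lesssim K^{r/d}\qquad\text{for }r\in\{\alpha,\beta\},
\end{equation}
with a constant that depends on $\Phi$ only through bounds on finitely many derivatives. To see this, write
\[
\Phi(F_\theta)=\Phi(F^1)+F^2\int_0^1\Phi'(F^1+yF^2)\,dy.
\]
The derivatives of order $i$ of the two terms are $O(k_1^i)$ and $O(\gamma k_2^i)$. By interpolation, their $H^r$ norms are $O(k_1^r)$ and $O(\gamma k_2^r)$. Finally, $\gamma k_2^r\le k_1^r$ because $r\le md$.

\paragraph{The reference law.}
Fix a design $(g_t)$. Under the reference law $P_0$, given the past, $C_t$ is uniform, $A_t$ is drawn from $g_t$, and $Y_t$ is an independent fair coin. Let $\zeta(a,y)$ satisfy $|\zeta|\le\lambda$ and $\E_{P_0}[\zeta(A_t,Y_t)\mid\cG_t]=0$.

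\begin{proposition}\label{prop:hide}
For every $\Gamma>1$ one can choose $C_M$ and $C_K$ so that, for large $N$, there are laws $P_\theta$ with the following properties.
\begin{enumerate}
\item[(i)] Each $P_\theta$ satisfies Assumption~\ref{a:p}.
\item[(ii)] Under $P_\theta$ and given $\cG_t$, the pair $(A_t,Y_t)$ has density $1+F_\theta(C_t)\zeta$ with respect to its reference law.
\item[(iii)] The total variation distance between $P_0$ and the uniform mixture of the $P_\theta$ tends to zero, uniformly in the design and in $\zeta$. Under the mixture, the contexts are exactly i.i.d.\ uniform.
\item[(iv)] If $g_t\equiv1/2$ and $\zeta(1-a,1-y)=-\zeta(a,y)$, then $(C_1,\dots,C_N)$ has the same law under $P_\theta$ and $P_{-\theta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\Gamma\le2$. Give $\theta$ the uniform prior. We choose the transition densities so that the posterior mean of $F_\theta(C_t)$, once $C_t$ has been seen, is zero.

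\emph{Step 1: separating the two scales.}
After $C_t$, draw a latent fair coin $\iota_t\in\{1,2\}$. Then draw $(A_t,Y_t)$ with density $1+2F^{\iota_t}(C_t)\zeta$ relative to the reference law. Averaging over $\iota_t$ gives (ii). Let $\cH_t$ be the history up to $t$, including the latent coins. The density $p_t(\cdot\mid\tau)$ of $C_t$ will depend only on $\tau$ and $\cH_{t-1}$. Every factor of the likelihood then involves either $\tau$ alone or at most one $\sigma_J$. So, given $\cH_t$, the vector $\tau$ and the signs $\sigma_J$ are mutually independent.

Let $z_{t,J}=\E[\sigma_J\mid\cH_t]$. We keep the posterior of $\tau$ in the form
\begin{equation}\label{eq:gibbs}
\pi_t(\tau)\propto\exp\Big\{\sum_jh_{t,j}\tau_j+W_t(\tau)\Big\},\qquad |h_{t,j}|\le\eta,
\end{equation}
starting from $h_0=0$ and $W_0=0$. Here $\eta\in(0,1)$ is a small constant that depends on $\Gamma$ and $d$. Let $\operatorname{osc}(W)$ be the largest change in $W$ caused by flipping one coordinate, and put $\eta'=2^{-d-2}\eta$. Let $t^*$ be the first time at which one of the conditions
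\begin{equation}\label{eq:good}
\operatorname{osc}(W_t)\le\eta',\qquad \max_J|z_{t,J}|\le\gamma\eta'
\end{equation}
fails. For $t>t^*$ we take $p_t\equiv1$. Steps 2 and 3 define $p_t$, $h_t$ and $W_t$ recursively for $t\le t^*$, so that \eqref{eq:good} holds at time $t-1$.

\emph{Step 2: the transition density.}
Let $\mathcal A=\{x:\sum_j\chi_j(x)>0\}$. Its complement has volume at least $1/4$, and $F_\theta$ vanishes there. For $x\in\mathcal A$, put $\bar\chi_j(x)=\chi_j(x)/\sum_i\chi_i(x)$ and $X_x(\tau)=\sum_j\bar\chi_j(x)\tau_j$. For real $y$, define the probability distribution
\[
\pi^{x,y}(\tau)\propto\exp\Big\{yX_x(\tau)+\sum_{j:\,\chi_j(x)=0}h_{t-1,j}\tau_j+W_{t-1}(\tau)\Big\}.
\]
Thus the coefficients of the signs near $x$ are overwritten. This is what keeps them bounded when a location is visited repeatedly.

The mean of $X_x$ under $\pi^{x,y}$ is continuous and strictly increasing in $y$, since its derivative is a positive variance. Given the other signs, a sign $\tau_j$ with $\chi_j(x)>0$ has mean $\tanh(y\bar\chi_j(x)+\varepsilon_j)$, where $|\varepsilon_j|\le\eta'/2$. Also, $\tanh y\ge y/2$ on $[0,1]$, and $\sum_j\bar\chi_j(x)^2\ge2^{-d}$. So at $y=\eta$ the mean of $X_x$ is at least $2^{-d-1}\eta-\eta'/2>\eta'$. Likewise, at $y=-\eta$ it is less than $-\eta'$. By \eqref{eq:good} there is a unique, and hence measurable, $y(x)\in[-\eta,\eta]$ such that
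\begin{equation}\label{eq:cancel}
\sum_\tau\pi^{x,y(x)}(\tau)X_x(\tau)=-\gamma^{-1}\sum_Jz_{t-1,J}\,\psi_J(x).
\end{equation}
Define
\[
p_t(x\mid\tau)=\pi^{x,y(x)}(\tau)/\pi_{t-1}(\tau),\qquad x\in\mathcal A.
\]
Off $\mathcal A$, let $p_t(\cdot\mid\tau)$ be the constant that makes its integral equal to one.

For $x\in\mathcal A$, this ratio depends on $\tau$ only through the signs with $\chi_j(x)>0$, and $|\log p_t(x\mid\tau)|\le2(2^d+1)\eta$. For small $\eta$, therefore, $p_t$ lies in $[1/\Gamma,\Gamma]$ on the whole cube. Under $P_\theta$, the density of $C_t$ given $\cF_{t-1}$ is an average of such densities over the latent coins. This proves (i).

By construction, $\sum_\tau\pi_{t-1}(\tau)p_t(x\mid\tau)=1$ on $\mathcal A$, and by normalization the same holds off $\mathcal A$. So under the mixture $C_t$ is uniform given $\cH_{t-1}$. This is also true after $t^*$. Given $C_t=x\in\mathcal A$, the posterior of $\tau$ is $\pi^{x,y(x)}$, while that of $\sigma$ is unchanged. By \eqref{eq:cancel},
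\[
\E[F_\theta(x)\mid\cH_{t-1},C_t=x]=\Big(1-\sum_j\chi_j(x)\Big)\sum_Jz_{t-1,J}\,\psi_J(x)=0.
\]
The same holds off $\mathcal A$. Hence, for $t\le t^*$, the record $(C_t,A_t,Y_t)$ has exactly its reference conditional law under the mixture. The mixture and $P_0$ can thus be coupled to agree up to time $t^*$. For (iii) it remains to show that $t^*\ge N$ with mixture probability tending to one.

\emph{Step 3: the posterior of $\tau$.}
Bayes' rule preserves \eqref{eq:gibbs} through the following updates.
\begin{itemize}
\item If $C_t\in\mathcal A$, set $h_{t,j}=y(C_t)\bar\chi_j(C_t)$ for the $j$ with $\chi_j(C_t)>0$. All other coefficients stay the same.
\item If $C_t\notin\mathcal A$, add $\log p_t(C_t\mid\tau)$ to $W$.
\item If $\iota_t=2$, also add $\log\{1+2F^2(C_t)\zeta(A_t,Y_t)\}$ to $W$.
\end{itemize}
Within $\mathcal A$, flipping $\tau_j$ changes $p_t(\cdot\mid\tau)$ only on the support of $\chi_j$, which has volume at most $2^d/M$. It therefore changes the constant value off $\mathcal A$, and its logarithm, by $O(1/M)$. It changes the term in the third update by $O(\gamma\lambda)\ind(\chi_j(C_t)>0)$.

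Under the mixture the contexts are i.i.d.\ uniform, and $M\ge N$. The probability that some support of a $\chi_j$ contains more than $\log N$ contexts is thus at most $2^dM(e2^d/\log N)^{\log N}$, which tends to zero. Outside this event, for all $t\le\min(t^*,N)$,
\[
\operatorname{osc}(W_t)\le C_d\,(N/M+\gamma\lambda\log N),
\]
where $C_d$ depends only on $d$. Take $C_M=\max(1,2C_d/\eta')$. Then the first condition in \eqref{eq:good} holds for large $N$.

\emph{Step 4: the posterior of $\sigma$.}
Under the mixture, $z_{t,J}$ is a martingale started at zero. It changes only when $C_t\in J$, and then by $O(\lambda)$. Its conditional variances therefore sum to $O(\lambda^2N/K)$. Since $N/K\ge\log N$ for large $N$, Freedman's inequality and a union bound show that, with probability tending to one,
\[
\max_{t\le N}\max_J\frac{|z_{t,J}|}{\gamma}\le\frac{C'\lambda}{\gamma}\sqrt{\frac{N\log N}{K}}
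=\frac{2C'M^m\sqrt{N\log N}}{K^{s+1/2}}\le\frac{2C'(2^dC_M)^m}{C_K^{s+1/2}}.
\]
Here $C'$ is an absolute constant. Choose $C_K$ so that the right side is at most $\eta'$. The second condition in \eqref{eq:good} then holds too, which proves (iii).

\emph{Step 5: symmetry.}
In the setting of (iv), replace $\theta$ by $-\theta$ and every $(A_t,Y_t)$ by $(1-A_t,1-Y_t)$. Keep the contexts and latent coins fixed. Each factor $1+2F^{\iota_t}\zeta$ is unchanged. By induction and the uniqueness of $y(x)$, the quantities $z_t$, $h_t$ and $y(x)$ change sign, and $W_t$ becomes $\tau\mapsto W_t(-\tau)$. Hence $t^*$ and every factor $p_t(C_t\mid\tau)$ are unchanged. The joint density is therefore invariant, which proves (iv).
\end{proof}

\subsection{Proof of Theorems~\ref{thm:lower} and~\ref{thm:trial}(b)}

We first record a reduction. Suppose that the target equals $1/2$ under $P_0$. Suppose that a mixture of laws in the model is within $1/20$ of $P_0$ in total variation. Suppose also that, with probability at least $9/20$ under the mixture, the target is at distance at least $\Delta$ from $1/2$. Let $\varepsilon$ be the largest probability over the model that a given estimator errs by at least $\Delta/2$. The event $\{|\widehat\psi-1/2|\ge\Delta/2\}$ has probability at most $\varepsilon$ under $P_0$ and at least $9/20-\varepsilon$ under the mixture. So $\varepsilon\ge1/5$.

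For $\Delta\asymp N^{-1/2}$, compare $P_0$ with the law in which the outcomes are instead Bernoulli with mean $1/2+cN^{-1/2}$. For small $c$, Pinsker's inequality gives the required distance. It remains to obtain $\Delta\asymp K^{-s}\asymp N^{-\rho}(\log N)^{-s/(2s+1)}$.

For large $N$ we have $|F_\theta|\ge1/2$ on a set of volume $2^{-d-1}$ that does not depend on $\theta$. By Proposition~\ref{prop:hide}(iii), with mixture probability tending to one,
\begin{equation}\label{eq:energy}
\frac1N\sum_{t=1}^NF_\theta(C_t)^2\ge2^{-d-4}.
\end{equation}

\paragraph{Unknown treatment mechanism.}
Take $g_t\equiv1/2$ in the reference law. For a small $c_1\in(0,1]$, let
\[
\zeta(a,y)=\epsilon_g(2a-1)+\epsilon_Q(2y-1),\qquad \epsilon_g=c_1K^{-\alpha/d},\quad \epsilon_Q=c_1K^{-\beta/d}.
\]
Then $|\zeta|\le\lambda$, and by Proposition~\ref{prop:hide}(ii) the law $P_\theta$ has
\[
g(1\mid\cdot)=\frac{1+\epsilon_gF_\theta}{2},\qquad
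\bar Q(a,\cdot)=\frac12+\frac{\epsilon_QF_\theta}{2\{1+(2a-1)\epsilon_gF_\theta\}}.
\]
By \eqref{eq:holder} and Proposition~\ref{prop:hide}(i), $P_\theta\in\mathcal M^N$ for small $c_1$ and large $N$. Its target satisfies
\[
\bar\Psi-\frac12=\frac{\epsilon_Q}{2N}\sum_tF_\theta(C_t)-\frac{\epsilon_g\epsilon_Q}{2N}\sum_t\frac{F_\theta(C_t)^2}{1+\epsilon_gF_\theta(C_t)}.
\]
Since $F_{-\theta}=-F_\theta$, Proposition~\ref{prop:hide}(iv) shows that the first sum has a symmetric law under the mixture. It is thus nonpositive with probability at least $1/2$. By \eqref{eq:energy}, $\bar\Psi\le1/2-c\,\epsilon_g\epsilon_Q$ with probability at least $1/2-o(1)$, for some $c>0$. As $\epsilon_g\epsilon_Q\asymp K^{-s}$, the reduction proves Theorem~\ref{thm:lower}.

\paragraph{Randomized trial.}
Use the given design in the reference law, and take $\zeta(a,y)=\epsilon_Q(2a-1)(2y-1)$. Under $P_\theta$, treatment still follows $g_t$, and $\bar Q(a,\cdot)=1/2+(a-1/2)\epsilon_QF_\theta$. So $P_\theta\in\mathcal M^N_{\rm tr}$ and $B=\epsilon_QF_\theta$. Since $B\to0$ uniformly, for large $N$
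\[
\bar\Psi_G-\frac12=\frac1N\sum_tB(C_t)\Big\{G(B(C_t))-\frac12\Big\}\ge\frac{G'(0)\,\epsilon_Q^2}{2N}\sum_tF_\theta(C_t)^2.
\]
Here $\epsilon_Q^2\asymp K^{-s}$. So \eqref{eq:energy} and the reduction prove Theorem~\ref{thm:trial}(b).\qed

\subsection{Proof of Theorem~\ref{thm:trial}(a) and Corollary~\ref{cor:clt}}

The variables $Z_t^a$ are bounded and satisfy $\E[Z_t^a\mid\cG_t]=\bar Q(a,C_t)$. The coefficients $c_{it}$ are bounded and $\cG_t$-measurable. Proposition~\ref{prop:upper} therefore applies, with $D_t=2c_{2t}B(C_t)\{Z_t-B(C_t)\}$. Let $\varepsilon_t=\sum_a|\check Q_t(a,C_t)-\bar Q(a,C_t)|$. By Taylor's theorem,
\[
N(\widehat\Psi_G-\bar\Psi_G)=\sum_tX_t+O\Big(\sum_t\varepsilon_t^3\Big)+R,
\]
where $R$ is the remainder in Proposition~\ref{prop:upper} and
\[
X_t=Z_t^0-\bar Q(0,C_t)+\{c_{1t}+2c_{2t}B(C_t)\}\{Z_t-B(C_t)\}.
\]
We have $c_{1t}+2c_{2t}B(C_t)=\varphi'(B(C_t))+O(\varepsilon_t^2)$ and
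\[
Z_t^a-\bar Q(a,C_t)=\frac{\ind(A_t=a)}{g_t(a)}\{Y_t-\bar Q(a,C_t)\}+O(\varepsilon_t).
\]
So $X_t-D_t^G$ is a martingale difference of size $O(\varepsilon_t)$. In a block of length $T$, \eqref{eq:pilot} gives $\|\varepsilon_t\|_4\lesssim T^{-m/(2m+1)}$. Since $\kappa=m/(4m+1)\le m/(2m+1)$, \eqref{eq:blocks} yields $\|\sum_t(X_t-D_t^G)\|_2\lesssim N^{1/2-\kappa}$.

For the cubic term, by \eqref{eq:pilot} and \eqref{eq:blocks}, it suffices to check that $3m/(2m+1)\ge\min(\rho,\,1/2+\kappa)$. If $m\le1/2$, then $3m/(2m+1)\ge\rho$, because this inequality is equivalent to $8m^2\le4m+1$. If $m\ge1/2$, then $3m/(2m+1)\ge3/4>1/2+\kappa$. This proves Theorem~\ref{thm:trial}(a).

Under the conditions of Corollary~\ref{cor:clt} we have $\rho>1/2$. The remainders in Theorems~\ref{thm:upper} and~\ref{thm:trial}(a) are then $o_P(N^{-1/2})$. The gradients are bounded martingale differences for the filtration $(\cG_{t+1})$, so the central limit theorem applies to their sum. By \eqref{eq:pilot} and \eqref{eq:blocks}, $\widehat\Sigma_N$ differs from the average squared gradient by $o_P(1)$. That average differs from the average conditional variance by an average of bounded martingale differences. Hence $\widehat\Sigma_N\to\Sigma$ in probability, and Slutsky's lemma completes the proof.\qed

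\end{document}
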